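# Center Drift, Polarization, and Recovery of a Bounded Electorate in Gaussian Two-Party Spatial Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial models of elections start from a distribution of voters and predict where the parties stand. We ask whether this prediction can be reversed in the satisficing model of two-party competition, in which equilibria depend on a voter tolerance $q$. We take the Gaussian satisfaction kernel, compactly supported electorates, and observed values of $q$. We prove that two different electorates share only finitely many equilibria with $q$ bounded away from zero, unless both are symmetric about the same point. In that case the only further common equilibria place both parties at that point. An arbitrarily short arc of polarized equilibria therefore determines the electorate. For an asymmetric electorate no polarization is needed: the drift of the political center suffices, and so does its asymptotic expansion about the mean voter. Yet, if the support is infinite, no finite part of this expansion determines even the variance. The proof combines complex platforms, a maximum principle, and the Hermite–Lindemann theorem.

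## 1. Introduction

In the theory of Hotelling [1] and Downs [2], competition draws two parties to the median voter. The prediction is sharp, but it makes platforms uninformative. An observer of the parties learns one quantile of the electorate and nothing else.

Yang, Abrams, Kernell and Motter [3] proposed a model in which voters accept any party that is close enough and abstain otherwise. Equilibria then depend on a tolerance parameter, and parties separate when it is small. The model has been extended to several dimensions [4] and to parties with internal ideological spread [6]. Miranda Machado and Venegeroles [5] studied its equilibria for general voter densities. They showed that the parties converge to the mean voter as tolerance grows, and observed that under asymmetry their common platform drifts with tolerance.

This paper asks what that movement reveals. Can two different electorates produce the same drift, or the same polarized branch? A formal count suggests that they can. Each new term in the expansion of the drift introduces two new moments of the electorate and supplies one equation. We show that, for the Gaussian kernel and bounded electorates, this count is misleading.

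Voter distributions have been identified nonparametrically from vote shares by Merlo and de Paula [7]. Our data contain no vote shares. The closest mathematical work concerns recovering a signal from zero crossings of its Gaussian smoothings, as in the fingerprint theorems of Yuille and Poggio [8]. Allen and Kon [9] proved that an exponentially decaying function on the line is determined, up to a factor, by the complete zero sets of its smoothed second derivative at a sequence of scales with a nonzero limit point. We borrow their idea of comparing moments at infinite scale, and their use of the arithmetic of Hermite polynomials.

Their argument does not apply directly here. We are given a single arc, which need not reach large tolerance, and the only real equilibrium at large tolerance yields just one equation for every two moments. We therefore pass to complex platforms. At infinite tolerance there are non-real solutions, each of which detects every moment. The main step shows that, apart from a degenerate case treated separately, an arc shared by two electorates forces them to share a branch through one of these solutions.

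Section 2 describes the model and Section 3 states the results. Section 4 proves the main theorem. Section 5 derives its consequences and treats the high-tolerance limit. Section 6 gives two examples, and Section 7 concludes.

## 2. The Model

Two parties choose platforms $u,v\in\mathbb R$. A voter at $x$ accepts a platform $u$ with probability $f((x-u)/q)$, independently for the two parties. Voters who accept both parties split equally, and those who accept neither abstain.

**Assumption 1.** The kernel is $f(y)=e^{-y^2/2}$, and the tolerance $q>0$ is known.

**Assumption 2.** An *electorate* is a compactly supported probability measure $\rho$ on $\mathbb R$. Its mean is denoted by $\bar x$.

Both assumptions hold throughout, except where Section 6 says otherwise. As in [3,5], the parties maximize

$$V_{1,q}(u,v)=\int f\Big(\frac{x-u}{q}\Big)\Big[1-\tfrac12 f\Big(\frac{x-v}{q}\Big)\Big]d\rho(x),\qquad V_{2,q}(u,v)=V_{1,q}(v,u).$$

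Put

$$g(y;\xi,\eta)=(y-\xi)f(y-\xi)\big[1-\tfrac12f(y-\eta)\big],\qquad (\varepsilon,\xi,\eta)=(1/q,\;u/q,\;v/q).$$

The first-order conditions are

$$\int g(\varepsilon x;\xi,\eta)\,d\rho(x)=0,\qquad \int g(\varepsilon x;\eta,\xi)\,d\rho(x)=0. \tag{1}$$

A real solution $(u,v)$ is a *stationary pair*, and it is *polarized* if $u\ne v$. The *equilibrium diagram* $\mathcal D(\rho)$ is the set of triples $(q,u,v)$ with $(u,v)$ stationary at tolerance $q$. By (1), each platform is a weighted mean of the voters, so it lies in the convex hull of the support.

**Remark 1.** Every Nash equilibrium is stationary, and one exists for every $q$. Indeed, with $f_u=f((x-u)/q)$, the function $\int(f_u+f_v-\frac12f_uf_v)\,d\rho$ is an exact potential [10]. It does not decrease when a platform is projected onto the convex hull of the support, so it attains its maximum.

For large $q$, Lemma 1 below shows that the only stationary pair is $u=v=m_0(q)$, where $m_0$ is analytic in $q^{-2}$ and tends to $\bar x$. This is the endogenous center of [5].

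## 3. Main Results

**Theorem 1 (Identification).** Let $\rho\neq\tilde\rho$ be electorates, let $\bar x$ be the mean of $\rho$, and fix $q_0>0$. Consider the points of $\mathcal D(\rho)\cap\mathcal D(\tilde\rho)$ with $q\ge q_0$.

(a) Only finitely many of them have $(u,v)\neq(\bar x,\bar x)$.

(b) Only finitely many have $(u,v)=(\bar x,\bar x)$, unless $\rho$ and $\tilde\rho$ are both symmetric about $\bar x$.

The exception is necessary, since the center of a symmetric electorate is stationary at every tolerance. Below, "determined" means determined among all electorates in the sense of Assumption 2.

### 3.1. Polarization and Center Drift

**Corollary 1.** Fix $q_0>0$.

(a) *Polarization.* Any infinite set of polarized points of $\mathcal D(\rho)$ with $q\ge q_0$ determines $\rho$.

(b) *Drift.* If $\rho$ is not symmetric about any point, any infinite set of points of $\mathcal D(\rho)$ with $q\ge q_0$ determines $\rho$. In particular, $\rho$ is determined by $m_0$ on any interval of large tolerances, and by the expansion of $m_0$ in powers of $q^{-2}$.

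(c) *Nash equilibria.* Two electorates with continuous densities that have a common Nash equilibrium at every tolerance are equal.

The conditions (1) are linear in $\rho$, so fitting an electorate to observed platforms is a linear feasibility problem. This procedure is consistent.

**Corollary 2 (Reconstruction).** Let $\rho$ be supported in a compact interval $J$. Let $(q_n,u_n,v_n)$, $n\ge1$, be distinct points of $\mathcal D(\rho)$ with $q_n\ge q_0>0$ and $(u_n,v_n)\ne(\bar x,\bar x)$. Let $\rho_k$ be probability measures on $J$. If, at each of these points, both integrals in (1) computed with $\rho_k$ tend to zero as $k\to\infty$, then $\rho_k\to\rho$ weakly.

### 3.2. High-tolerance Limit

If $\mu_j$ denotes the $j$th central moment of $\rho$, then

$$m_0(q)=\bar x-\frac{\mu_5}{4q^4}+\frac{\mu_7}{8q^6}+O(q^{-8}). \tag{2}$$

For asymmetric $\rho$, the full series determines the electorate. Its truncations do not.

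**Proposition 1 (Finite data do not suffice).** Let $\rho$ have infinite support.

(a) Every finite subset of $\mathcal D(\rho)$ lies in $\mathcal D(\tilde\rho)$ for some electorate $\tilde\rho\ne\rho$.

(b) For every $k\ge 1$ there is an electorate with the same support and a different variance whose center satisfies $\tilde m_0(q)-m_0(q)=O(q^{-2k-2})$.

## 4. Proof of the General Case

After translating and rescaling, we may assume that $\bar x=0$ and that both electorates are supported in $[-1,1]$.

### 4.1. First-Order Conditions in Complex Coordinates

For a compactly supported signed measure $\mu$, define the entire functions

$$a_\mu(\varepsilon,\xi)=2\int(\varepsilon x-\xi)e^{\varepsilon x\xi-\varepsilon^2x^2/2}d\mu,\qquad b_\mu(\varepsilon,\xi,\eta)=\int(\varepsilon x-\xi)e^{\varepsilon x(\xi+\eta)-\varepsilon^2x^2}d\mu .$$

The conditions (1) for $\mu$ are equivalent to

$$a_\mu(\varepsilon,\xi)=e^{-\eta^2/2}b_\mu(\varepsilon,\xi,\eta),\qquad a_\mu(\varepsilon,\eta)=e^{-\xi^2/2}b_\mu(\varepsilon,\eta,\xi). \tag{3}$$

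Let $\mathcal E_\mu\subset\mathbb C^3$ be the solution set, and write $N=|\xi|+|\eta|$.

For an electorate, the solutions with $\varepsilon=0$ are $\xi=\eta=0$ and the pairs satisfying

$$e^{-\xi^2/2}=e^{-\eta^2/2}=2,\qquad\text{that is,}\qquad \xi^2,\eta^2\in\Lambda:=-\log4+4\pi i\,\mathbb Z .$$

We call the latter *virtual equilibria*. Their coordinates have modulus at least $\sqrt{\log 4}>1$.

**Lemma 1 (Solutions near infinite tolerance).** There are $\delta,C_0>0$ such that every point of $\mathcal E_\rho$ with $|\varepsilon|(1+N)\le\delta$ lies on a holomorphic graph in $\mathcal E_\rho$, over a disc centered at $\varepsilon=0$, of one of two kinds:

(a) the *centrist branch*, on which $\xi=\eta$ is odd in $\varepsilon$ and $N\le C_0|\varepsilon|^3$;

(b) a *virtual branch*, which passes through a virtual equilibrium at $\varepsilon=0$ and is relatively open in $\mathcal E_\rho$.

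*Proof.* Put $\kappa=|\varepsilon|(1+N)$. For $\kappa\le1$ we have, with absolute constants,

$$a_\rho(\varepsilon,\xi)=-2\xi+O(\kappa|\xi|+|\varepsilon|),\qquad b_\rho(\varepsilon,\xi,\eta)=-\xi+O(\kappa|\xi|+|\varepsilon|). \tag{4}$$

*Case 1: $|\xi|\le1$ or $|\eta|\le1$.* Say $|\xi|\le1$. Then $|2-e^{-\xi^2/2}|\ge2-\sqrt e>0$. For small $\delta$, the second equation in (3) gives $\eta=O(\varepsilon)$, and the first then gives $\xi=O(\varepsilon)$. So the point is close to the origin.

Since $\bar x=0$, the linearization of (3) at the origin is $\xi=\eta=0$. By the implicit function theorem, the nearby solutions form a single graph with $N=O(|\varepsilon|^2)$. The system is invariant under exchanging $\xi$ and $\eta$, and under changing the signs of all three variables. Uniqueness gives (a).

*Case 2: $|\xi|,|\eta|>1$.* On the set $\{|\xi|,|\eta|>\frac12,\ \kappa<6\delta\}$, the function $\lambda=2\log(2b_\rho/a_\rho)$ is holomorphic and $O(\delta)$, by (4). There the system (3) reads

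$$\xi^2-\lambda(\varepsilon,\eta,\xi)\in\Lambda,\qquad \eta^2-\lambda(\varepsilon,\xi,\eta)\in\Lambda. \tag{5}$$

Write the two values at the given point as $\xi_0^2$ and $\eta_0^2$, with signs chosen so that $(\xi_0,\eta_0)$ is within $O(\delta)$ of $(\xi,\eta)$. For $|\varepsilon'|<2\delta/(1+N)$, consider the map

$$(\xi',\eta')\longmapsto\Big(\xi_0\sqrt{1+\lambda(\varepsilon',\eta',\xi')/\xi_0^2},\ \ \eta_0\sqrt{1+\lambda(\varepsilon',\xi',\eta')/\eta_0^2}\Big).$$

It is holomorphic on the bidisc of radius $\frac12$ about $(\xi_0,\eta_0)$, and takes values within $O(\delta)$ of the center. By Cauchy's estimates it is a contraction of the closed bidisc of radius $\frac14$.

Its fixed point depends holomorphically on $\varepsilon'$. It equals $(\xi,\eta)$ at $\varepsilon'=\varepsilon$, and equals $(\xi_0,\eta_0)$ at $\varepsilon'=0$, where $\lambda=0$. Since $\Lambda$ is discrete, the values in (5) are locally constant on $\mathcal E_\rho$. The graph is therefore relatively open. ∎

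### 4.2. Virtual Equilibria Detect Every Moment

Let $H_k$ be the Hermite polynomials, defined by $e^{yz-y^2/2}=\sum_k H_k(z)y^k/k!$.

**Lemma 2 (Moments).** Let $\sigma$ be a finite signed measure of total mass zero, with finite absolute moments of all orders. Suppose that $(\xi(\varepsilon),\eta(\varepsilon))\in\mathbb C^2$ solves (1) for $\sigma$ for all small real $\varepsilon>0$, and tends to a virtual equilibrium $(\xi_0,\eta_0)$ as $\varepsilon\downarrow0$. Then all moments of $\sigma$ vanish.

*Proof.* Suppose that the first nonzero moment has order $k\ge1$. Every $y$-derivative of $g$ is bounded on $\mathbb R$, locally uniformly in $(\xi,\eta)$. Apply Taylor's formula in (1), divide by $\varepsilon^k$, and let $\varepsilon\downarrow0$. This gives

$$\partial_y^kg(0;\xi_0,\eta_0)=\partial_y^kg(0;\eta_0,\xi_0)=0 .$$

At a virtual equilibrium, with $s=\xi+\eta$,

$$g(y;\xi,\eta)=2(y-\xi)\big(e^{y\xi-y^2/2}-e^{ys-y^2}\big).$$

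Define $K_k$ by $e^{ys-y^2}=\sum_kK_k(s)y^k/k!$, and put

$$p_k(\xi,\eta)=\xi K_k(s)-kK_{k-1}(s)-H_{k+1}(\xi).$$

Then $(\xi_0,\eta_0)$ lies in the set $S_k=\{p_k(\xi,\eta)=p_k(\eta,\xi)=0\}$. For $k=1$ this is impossible, because $p_1=\xi\eta$.

For $k\ge2$ we claim that $S_k$ is bounded. Write $\xi=\theta s$, $\eta=(1-\theta)s$ and $\omega=s^{-2}$. Then $p_k=s^{k+1}P(\theta,\omega)$, where

$$P(\theta,\omega)=\theta-\theta^{k+1}+\omega\Big[\tfrac{k(k+1)}2\theta^{k-1}-k(k-1)\theta-k\Big]+O(\omega^2).$$

The leading forms $\xi(s^k-\xi^k)$ and $\eta(s^k-\eta^k)$ have no nonzero common zero with $s=0$. An unbounded sequence in $S_k$ would therefore produce a non-isolated zero $(\theta,0)$ of the map

$$(\theta,\omega)\mapsto\big(P(\theta,\omega),\,P(1-\theta,\omega)\big).$$

At such a zero, either $\theta\in\{0,1\}$, or $\theta^k=(1-\theta)^k=1$. In the second case $|\theta|=|1-\theta|=1$, so $\theta(1-\theta)=1$. The Jacobian is

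$$P_\theta(\theta,0)P_\omega(1-\theta,0)+P_\omega(\theta,0)P_\theta(1-\theta,0).$$

In the first case it equals $\frac{k(k+1)}2-k^2+k^2=\frac{k(k+1)}2$. In the second it equals

$$-k\Big[\tfrac{k(k+1)}2-k(k-1)-2k\Big]=\tfrac{k^2(k+1)}2 .$$

Both values are nonzero, so the zero is isolated. This proves the claim.

A bounded algebraic subset of $\mathbb C^2$ is finite. Since $S_k$ is defined over $\mathbb Q$, its points have algebraic coordinates. But $e^{-\xi_0^2/2}=2$, and by the Hermite–Lindemann theorem the exponential of a nonzero algebraic number is transcendental. Hence $\xi_0$ is not algebraic, a contradiction. ∎

### 4.3. A Maximum Principle on the Common Solutions

Assume from now on that $\rho\ne\tilde\rho$. Let $Z$ be the set of non-isolated points of $\mathcal E_\rho\cap\mathcal E_{\tilde\rho}$. It is a closed analytic set whose irreducible components have positive dimension.

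The set $Z$ meets no virtual branch. Otherwise, by relative openness, the equations for $\tilde\rho$ would have a non-isolated common zero on that branch, and so would hold on all of it. Lemma 2, applied to $\tilde\rho-\rho$, would give equal moments and hence $\rho=\tilde\rho$. By Lemma 1, every point of $Z$ therefore satisfies

$$|\varepsilon|(1+N)>\delta\qquad\text{or}\qquad N\le C_0|\varepsilon|^3. \tag{6}$$

**Lemma 3 (Degeneracy of common solutions).** At every point of $Z$ with $\varepsilon\ne0$ and $N\neq0$,

$$a_\mu(\varepsilon,\xi)\,a_\nu(\varepsilon,\eta)=0\qquad\text{for all }\mu,\nu\in\{\rho,\tilde\rho\}.$$

*Proof.* We use a function of the kind that appears in proofs of Kolmogorov's inequality for conjugate functions [11]:

$$\phi(z)=\tfrac12(\operatorname{Re}z)_+-\tfrac14\operatorname{Re}\big[(1+|\operatorname{Re}z|+i\operatorname{Im}z)^{3/4}\big].$$

It is continuous, and harmonic off the imaginary axis. At $z=iy$, its derivative in the real direction jumps by

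$$\tfrac12-\tfrac38\operatorname{Re}\big[(1+iy)^{-1/4}\big]\ge\tfrac18 .$$

So $\phi$ is subharmonic. With $c=\frac14\cos(3\pi/8)$, it also satisfies

$$\phi(z)\le\tfrac12(\operatorname{Re}z)_+-c|z|^{3/4}. \tag{7}$$

For $R\ge1$, define the plurisubharmonic function

$$\Theta_R=\frac{\log|a_\mu(\varepsilon,\xi)\,a_\nu(\varepsilon,\eta)|}{R^2}+\phi\Big(\frac{\xi^2}{R^2}\Big)+\phi\Big(\frac{\eta^2}{R^2}\Big)+\log\frac{N}{|\varepsilon|^2}$$

on $\{\varepsilon\ne0\}$, and let $Z_R=Z\cap\{0<|\varepsilon|\le R\}$.

*Upper bound.* On $Z_R$, equation (3) and the bounded support give

$$|a_\mu(\varepsilon,\xi)|\,e^{(\operatorname{Re}\eta^2)_+/2}=\max\big(|a_\mu|,|b_\mu|\big)\le2(R+N)e^{R^2+RN}\le e^{2(R^2+RN)} .$$

The same holds for $a_\nu(\varepsilon,\eta)$, with $\xi$ and $\eta$ exchanged. Combining these bounds with (7), we obtain on $Z_R$

$$\Theta_R\le4\Big(1+\frac NR\Big)-c\Big(\frac N{2R}\Big)^{3/2}+\log\frac N{|\varepsilon|^2}\ \le\ C-\frac NR+\log\frac N{|\varepsilon|^2}, \tag{8}$$

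where $C$ is an absolute constant. Since $\log(N/R)\le N/R$, it follows that $\Theta_R\le C-\log R$ where $|\varepsilon|=R$.

*Compactness.* Every set $\{\Theta_R\ge-A\}\cap Z_R$ is compact. Indeed, under the first alternative in (6), the last term of (8) is at most $\log(N(1+N)^2/\delta^2)$. So $N$ is bounded above on this set, and then $|\varepsilon|$ is bounded below. Under the second alternative, $N$ is bounded and $\Theta_R\le C+\log(C_0|\varepsilon|)$, which again bounds $|\varepsilon|$ below.

*Maximum principle.* Suppose that $\Theta_R$ exceeds $C-\log R$ somewhere on $Z_R$. Then it attains its maximum on a compact subset of $Z\cap\{0<|\varepsilon|<R\}$. A plurisubharmonic function that attains its maximum on an irreducible analytic set is constant there [12]. Some irreducible component of $Z\cap\{0<|\varepsilon|<R\}$ would thus be compact. This is impossible, since compact analytic sets in $\mathbb C^3$ are finite. Hence

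$$\Theta_R\le C-\log R\qquad\text{on }Z_R .$$

Now fix a point of $Z$ at which $\varepsilon$, $N$ and $a_\mu a_\nu$ are all nonzero. As $R\to\infty$, the value of $\Theta_R$ there tends to the finite number $2\phi(0)+\log(N/|\varepsilon|^2)$. This contradicts the last bound. ∎

### 4.4. The Degenerate Case

For real arguments, $a_\mu(\varepsilon,\xi)=0$ says that party 1 would be stationary without a rival. Put $t=q^2$ and

$$w_\mu(u,t)=\partial_u\int t^{-1/2}e^{-(x-u)^2/2t}\,d\mu(x).$$

This is a positive multiple of $a_\mu(1/q,u/q)$, and it solves $\partial_tw=\frac12\partial_u^2w$. If $\mu\ne0$, then $w_\mu(\cdot,t)$ is a nonzero entire function, as the Fourier transform shows.

Suppose that $\rho$ is not a point mass. The equation $b_\rho=0$ can be written as

$$u=M\big((u+v)/t,\;1/t\big),\qquad M(\zeta,\tau)=\frac{\int xe^{\zeta x-\tau x^2}d\rho}{\int e^{\zeta x-\tau x^2}d\rho}. \tag{9}$$

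The derivative $\partial_\zeta M$ is a positive variance, and $M(\cdot,\tau)$ maps $\mathbb R$ onto the interior of the convex hull of the support. For $u$ in that interior, (9) determines $v$ uniquely, as a real-analytic function of $(u,t)$.

We also need a theorem of Schur [13], recalled in [9, §3.2]: the polynomials $H_{2n}(z)$ for $n\ge2$, and $H_{2n+1}(z)/z$ for $n\ge1$, are irreducible over $\mathbb Q$. The roots of $H_2$ are rational, and consecutive Hermite polynomials have no common root. It follows that *Hermite polynomials of different degrees have no common nonzero root*.

**Lemma 4 (No degenerate arcs).** Let $\rho\ne\tilde\rho$, with $\rho$ not a point mass. Let $(u(t),v(t))$ be real-analytic on an open interval and stationary for $\rho$. If $w_\rho(u(t),t)\equiv w_{\tilde\rho}(u(t),t)\equiv0$, then $u\equiv v\equiv0$.

*Proof. Step 1: $u$ continues to all larger $t$.* Continue $u$ real-analytically to the right as far as possible. Both identities persist, so $|u|\le1$. Suppose that the continuation stops at $t_1<\infty$. The zeros of $w_\rho(\cdot,t_1)$ are isolated, so $u(t)$ has a limit $u_1$ as $t\uparrow t_1$.

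Let $\mu$ be a nonzero linear combination of $\rho$ and $\tilde\rho$, and let $j=j(\mu)\ge1$ be the order of the zero of $w_\mu(\cdot,t_1)$ at $u_1$. Taylor's formula and the heat equation give the classical local form (see [14])

$$r^{-j}w_\mu(u_1+ry,\;t_1-r^2)=\gamma H_j(y)+O(r),\qquad\gamma\ne0,$$

where the left side is holomorphic in $(r,y)$.

The roots of $H_j$ are simple. By the implicit function theorem and Rouché's theorem, the $j$ zeros of $w_\mu(\cdot,t_1-r^2)$ near $u_1$ have the form $u_1+ry(r)$, with $y$ holomorphic and $H_j(y(0))=0$. By continuity, $u(t_1-r^2)$ is one of these for small $r>0$. Thus

$$h=\lim_{t\uparrow t_1}\frac{u(t)-u_1}{\sqrt{t_1-t}}$$

is a root of $H_{j(\mu)}$ for every such $\mu$.

The measures $\rho$ and $\tilde\rho$ are linearly independent. Hence $j(\mu)$ takes two different values, since equal leading terms can be cancelled. Schur's theorem forces $h=0$.

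Now $y(r)$ and $-y(-r)$ solve the same equation with the same simple initial root, so they coincide. Then $ry(r)$ is even in $r$, and $u$ extends analytically past $t_1$. This is a contradiction.

*Step 2: behavior at infinity.* On the original interval, (3) gives $b_\rho=0$. For all larger $t$, the number $u(t)$ is the mean of a measure equivalent to $\rho$, so it lies in the interior of the convex hull. Therefore (9) continues $v$ analytically as well. The pair remains stationary for $\rho$, and in particular $|v|\le1$.

By Lemma 1, for large $t$ the pair lies on the centrist branch. So $u=v$ and $u(t)\to0$. When $u=v$, equation (9) says that $w_\rho(u(t),t/2)=0$.

For $t>4$, the function $w_\rho(\cdot,t)$ is strictly decreasing on $[-1,1]$, so it has at most one zero there. Hence $u(t)=u(t/2)$ for all large $t$. Since $u(t)\to0$, we get $u=v=0$ for large $t$, and then everywhere by analyticity. ∎

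### 4.5. Proof of Theorem 1

(a) Suppose that there are infinitely many such points. In the coordinates $(\varepsilon,u,v)$ they accumulate in $[0,1/q_0]\times[-1,1]^2$. They belong to the semianalytic set defined by (1) for both electorates, together with $\varepsilon>0$ and $(u,v)\ne(0,0)$.

The curve selection lemma [15] states that every point in the closure of a semianalytic set is the endpoint of a real-analytic arc in that set. Apply it at an accumulation point, after removing that point from the set. We obtain a nonconstant arc of common stationary pairs with $\varepsilon>0$ and $N\ne0$. In particular, $\rho$ is not a point mass.

This arc lies in $Z$, so the four products in Lemma 3 vanish on it. A product of real-analytic functions on an interval vanishes identically only if one factor does. After exchanging the parties if necessary, we therefore have

$$a_\rho(\varepsilon,\xi)\equiv a_{\tilde\rho}(\varepsilon,\xi)\equiv0$$

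along the arc.

If $\varepsilon$ is constant on the arc, then $u$ is constant, because the zeros of $w_\rho(\cdot,t)$ are isolated. Then $v$ is constant by (9), a contradiction. Otherwise a subarc can be parametrized by $t$, and Lemma 4 gives $u\equiv v\equiv0$, again a contradiction.

(b) For $\mu\in\{\rho,\tilde\rho\}$, put $\ell(\tau)=\int xe^{-\tau x^2/2}d\mu$. The pair $(0,0)$ is stationary for $\mu$ exactly when $\ell(\tau)=\frac12\ell(2\tau)$, with $\tau=q^{-2}$.

The function $\ell$ is entire. If this equation holds for infinitely many $q\ge q_0$, it holds identically. Since $\ell$ is bounded on the positive axis, $\ell(\tau)=2^{-n}\ell(2^n\tau)\to0$ for every $\tau>0$. So all odd moments of $\mu$ vanish, and $\mu$ is symmetric. ∎

## 5. Proofs of the Consequences and the High-tolerance Limit

*Proof of Corollary 1.* Parts (a) and (b) follow from Theorem 1. For the last assertion in (b), note that the expansion of $m_0$ converges for large $q$, by Lemma 1.

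For (c), suppose that the electorates differ, and write $\rho(x)$ for the density of the first. By Theorem 1(a), the pair $(\bar x,\bar x)$ is a Nash equilibrium for $\rho$ at arbitrarily small tolerances. As $q\to0$, for $y\ne\bar x$,

$$\frac{V_{1,q}(\bar x,\bar x)}q\to\Big(\sqrt{2\pi}-\frac{\sqrt\pi}2\Big)\rho(\bar x),\qquad\frac{V_{1,q}(y,\bar x)}q\to\sqrt{2\pi}\,\rho(y).$$

If $\rho(\bar x)>0$, take $y$ close to $\bar x$. Otherwise take any $y$ with $\rho(y)>0$. In both cases the deviation to $y$ is profitable for all small $q$, a contradiction. ∎

*Proof of Corollary 2.* The probability measures on $J$ form a weakly compact set. Every limit point of $(\rho_k)$ satisfies (1) at all the given points, so it equals $\rho$ by Theorem 1(a). ∎

*Proof of (2) and Proposition 1.* Take $\bar x=0$ and $\tau=q^{-2}$. The center $m=m_0$ solves $\int\Gamma(x,m,\tau)\,d\rho=0$, where

$$\Gamma(x,m,\tau)=\sum_{j\ge0}\frac{(-\tau)^j}{j!}\Big(2^{-j}-\frac12\Big)(x-m)^{2j+1}.$$

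The term $j=1$ vanishes, and comparing coefficients gives (2).

(a) The given points impose finitely many conditions of the form $\int\psi_i\,d\rho=0$, with $\psi_i$ continuous. Since the support is infinite, some continuous $\chi$, nonzero in $L^2(\rho)$, is orthogonal to the constants and to every $\psi_i$. Take $\tilde\rho=(1+\alpha\chi)\rho$ with $\alpha>0$ small.

(b) Write $\Gamma(x,m_0,\tau)=\sum_j\tau^jQ_j(x)$. Then $Q_0=x/2$ and $Q_1=0$, and $Q_j$ has degree exactly $2j+1$ for $j\ge2$. No linear combination of $1,Q_0,\dots,Q_k$ has degree two. Hence the component $\chi$ of $x^2$ orthogonal to them in $L^2(\rho)$ is nonzero.

For small $\alpha>0$, the electorate $\tilde\rho=(1+\alpha\chi)\rho$ has the same support and mean as $\rho$. Its variance is larger by $\alpha\|\chi\|^2$. Moreover,

$$\int\Gamma(x,m_0,\tau)\,d\tilde\rho=O(\tau^{k+1}).$$

Since $\partial_m\Gamma=-\frac12$ at $\tau=0$, it follows that $\tilde m_0-m_0=O(\tau^{k+1})$. ∎

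## 6. Examples

### 6.1. Gaussian Kernel, Gaussian Electorate

The normal distribution is not compactly supported, but here the passage to a virtual equilibrium is explicit. For the standard normal density, (1) has the polarized solutions $u=-v=d(q)$ studied in [3,5]. They are given by

$$\frac{d(q)^2}{q^2}=\Sigma(\varepsilon):=\frac{1+\varepsilon^2}{1+2\varepsilon^2}\,\log\frac{(1+\varepsilon^2)^3}{4(1+2\varepsilon^2)},\qquad 0<q<q_c\approx0.807 .$$

**Proposition 2.** Let $\tilde\rho$ be a probability measure with finite moments of all orders, and let $0<q_0<q_c$. If $(d(q),-d(q))$ is stationary for $\tilde\rho$ for infinitely many $q\in[q_0,q_c)$, then $\tilde\rho$ is standard normal.

*Proof.* Let $\mu$ be either of the two measures. The integral $\int g(\varepsilon x;\xi,-\xi)\,d\mu$ is holomorphic for $|\arg\varepsilon|<\pi/4$ and $\xi\in\mathbb C$. Write it as $G^+(\varepsilon,\xi^2)+\xi G^-(\varepsilon,\xi^2)$.

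For $\xi\ne0$, the conditions (1) at $(\xi,-\xi)$ say that $G^+=G^-=0$. The real-analytic functions $G^\pm(\varepsilon,\Sigma(\varepsilon))$ therefore vanish for all $\varepsilon>0$.

As $\varepsilon\downarrow0$ we have $\Sigma\to-\log4$. So the continued branch tends to the virtual equilibrium $(i\sqrt{\log4},-i\sqrt{\log4})$. By Lemma 2 the two measures have the same moments, and the normal distribution is determined by its moments. ∎

### 6.2. A Kernel for Which the Drift Is Not Enough

Theorem 1 does not extend to every kernel allowed in [5]. Take a smooth admissible kernel equal to $1-y^2$ near the origin. For a compactly supported electorate and large $q$, the center solves

$$\int\big[(x-m)+q^{-2}(x-m)^3\big]\,d\rho=0 .$$

This equation involves only the first three moments. All compactly supported electorates with the same mean, variance and nonzero third central moment therefore share the same nonconstant drift for large $q$.

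## 7. Conclusion

In the Hotelling–Downs model, platforms reveal only the median. Under Gaussian satisficing, with observed tolerance, any arc of equilibria along which a party moves determines a bounded electorate completely. This includes the high-tolerance regime, where the parties are indistinguishable and lie within $O(q^{-4})$ of the mean voter.

The result is qualitative. Corollary 2 gives no rate of convergence, and Proposition 1 shows that finitely many observations never identify an electorate with infinite support.

Two extensions remain open. The first is to unbounded electorates, including the two-group Gaussian mixture of [5]. Bounded support gives the linear growth in (8), whereas Gaussian tails give quadratic growth, which our barrier does not absorb. The second is to decide which other kernels identify the electorate, beginning with the Cauchy kernel.
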